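# Distributed Block Coordinate Descent Beyond Partial Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized block coordinate descent method for composite convex minimization is presented, in which each of $C$ computers owns $s=n/C$ blocks and performs $\tau$ block operations per round of communication. Mareček, Richtárik and Takáč bound the number of rounds through a step-size parameter that grows linearly with the degree of separability $\omega$, and the best known accelerated bounds inherit this parameter. It is shown that
$$\tilde O\Big(\big(s/\tau+\sqrt{\min\{\omega,\,n/\tau\}}\big)\,R/\sqrt\epsilon\Big)$$
rounds suffice to reach accuracy $\epsilon$ from distance $R$, if the blocks are partitioned once at random and each computer may use its own updates immediately. Up to logarithms, every smooth convex function is thus minimized at the accelerated rate that their theorem provides when no summand has two blocks on one computer. A lower bound for zero-respecting methods matches the result, up to logarithms, for all $C$, $\tau$ and $\omega$.

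## 1 Introduction

When the data of an optimization problem are spread over a cluster, a method pays both for arithmetic and for communication. Coordinate descent needs little arithmetic, but its known guarantees require many rounds of communication unless the variables are sparsely coupled. We ask how much of this requirement is real.

We consider the problem
$$\min_{x\in\mathbf R^N}\ [F(x):=f(x)+\Omega(x)],\tag{1}$$
with $f$ smooth, convex and partially separable of degree $\omega$, and $\Omega$ convex and separable over $n$ blocks. Each of $C$ computers owns $s=n/C$ blocks and works on $\tau\le s$ of them per iteration. A pass over the data therefore takes about $\kappa:=s/\tau$ iterations.

The main theorem of Mareček, Richtárik and Takáč [1] is the expected separable overapproximation (ESO)
$$\mathbf E f(x+h_{[\hat Z]})\le f(x)+\frac1\kappa\Big(\langle\nabla f(x),h\rangle+\frac{\beta}2\|h\|^2\Big),\qquad \beta=\beta(\xi)=1+\frac{(\xi-1)(\tau-1)}{\max\{1,s-1\}}+(C-1)\frac{\xi\tau}{s}.\tag{2}$$
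Here $\hat Z$ contains $\tau$ random blocks of each computer, and $\xi\ge\omega/C$ is the largest number of blocks that one summand of $f$ has on one computer. Omitting terms in the initial gap, (2) gives $O(\kappa\beta R^2/\epsilon)$ iterations, and $O(\kappa\sqrt\beta\,R/\sqrt\epsilon)$ with acceleration [3, 5].

A sharper ESO cannot remove $\omega$. For $f=\frac12(x_1+\dots+x_\omega)^2$, Jensen's inequality forces $\beta\ge\omega/\kappa$. This approach therefore stops at $(\kappa+\sqrt{\kappa\omega})R/\sqrt\epsilon$ iterations.

### 1.1 Contributions

Write $\bar\omega:=\min\{\omega,n/\tau\}$.

1. **Iteration complexity.** We obtain $\tilde O((\kappa+\sqrt{\bar\omega})R/\sqrt\epsilon)$ iterations for convex $F$, and $\tilde O((\kappa+\sqrt{\bar\omega})/\sqrt\mu)$ for $\mu$-strongly convex $F$ (Theorems 2 and 3).

2. **No separability needed.** Since $\kappa+\sqrt{n/\tau}\le2\kappa\sqrt{\beta(1)}$, the parameter $\beta(\xi)$ in the accelerated bound can be replaced by $\beta(1)$ for every $f$. No quadratic upper bound on $f$ is assumed. For dense problems with $\tau=s$, the factor $\sqrt n$ becomes $\sqrt C$.

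3. **A replacement for the ESO.** Theorem 1 reduces a sufficiently regularized problem to logarithmically many problems on random subsets of the blocks. It does not involve $\omega$, and the subsets can be made small enough to lie on one computer.

4. **Optimality.** The convex bound is tight up to logarithms among zero-respecting methods, a class that includes ours (Theorem 4).

An iteration has the same arithmetic cost and messages as in [1], apart from constant factors, and data never move after the initial partition. We make two changes to the protocol. The partition is random, and the $\tau$ operations of a computer may be sequential, whereas in [1] they can run on separate threads. Section 5.4 shows that both changes are necessary. Our constants and logarithmic factors are large, and we make no claim about practical speed.

### 1.2 Related work

**Parallel block-coordinate descent.** The ESO was introduced in [2] and combined with acceleration in [3]. Arbitrary samplings are treated in [6, 7]. Momentum with mini-batches on quadratics is studied in [8].

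**Distributed block-coordinate descent.** For functions with a quadratic upper bound, [4, 5] replace $\omega$ by a spectral norm or by averaged row sparsities. Both equal $\omega$ in the worst case. Lower bounds for a fixed partition of the features appear in [14].

**Local computation.** CoCoA and CoCoA+ [9, 10] use sequential local updates, although [11] notes that the analysis of CoCoA+ shows no gain from them. Two results are closest to ours.

- One can average Theorem 4 of Ma et al. [12] over a random partition. For $f=\frac12\|Ax-y\|_2^2$ and exact local solves, this gives $O(\sqrt{(CR^2+\|A(x_0-x^*)\|_2^2)/\epsilon})$ rounds, which anticipates our factor $\sqrt C$. That argument needs a fixed quadratic model and does not limit the local work.
- For finite sums, Lee et al. [13] obtain near-optimal round complexity by letting one machine at a time work on a random sample. They make a full pass per stage and use each stored sample only once. We adapt their way of extracting independent samples from a random partition.

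**Techniques.** Lemma 1 is a version of Maurey's sampling argument [15]. The doubling of the modulus in Sample and Polish follows recursive regularization and localization [16, 17]. Accelerate combines Catalyst [18], unbiased estimation of proximal points [19, 20], and acceleration under relative noise [21]. Randomized rounding is used for reproducibility in [22], and Jin et al. [23] perturb accurate subproblem solutions in order to reuse samples. The lower bound uses Nesterov's chain [24], zero-respecting methods [25], and random progress along a chain as in [13, 26].

## 2 Notation and assumptions

**Block structure.** A vector $x\in\mathbf R^N$ has $n\ge2$ blocks $x^{(i)}\in\mathbf R^{N_i}$. For $S\subseteq[n]$, the vector $x_{[S]}$ keeps the blocks in $S$ and is zero elsewhere. An *$r$-sample* of a set contains each element independently with probability $r$.

**Norms.** Each block has a Euclidean norm $\|\cdot\|_{(i)}$. As in [1], we use $\|x\|^2=\sum_iL_i\|x^{(i)}\|_{(i)}^2$, with $L_i$ defined below. After a linear change of variables in each block, we may assume that $L_i=1$ and that $\|\cdot\|$ is the standard norm.

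**Assumption 1 (Properties of $f$).** We have $f=\sum_{J\in\mathcal J}f_J$, where $f_J$ is convex, differentiable and depends only on the blocks in $J$, and $|J|\le\omega$. The block gradient $\nabla_if$ is $L_i$-Lipschitz in block $i$.

**Assumption 2 (Properties of $\Omega$).** We have $\Omega(x)=\sum_i\Omega_i(x^{(i)})$, where each $\Omega_i$ is proper, closed and convex with a computable proximal map. Problem (1) has a minimizer $x^*$.

Every convex function with block Lipschitz gradient satisfies Assumption 1 with $\mathcal J=\{[n]\}$ and $\omega=n$.

Let $D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0$. Block smoothness gives
$$D(x+h_{[\{i\}]},x)\le\tfrac12\|h^{(i)}\|^2.\tag{3}$$

Call $a>0$ *admissible* for $I\subseteq[n]$ if $|J\cap I|\le a$ for all $J\in\mathcal J$. Every $a\ge n$ is admissible. If $a$ is admissible and $h$ is supported on $I$, then
$$D(x+h,x)\le\tfrac a2\|h\|^2.\tag{4}$$
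To see this, follow [2]. The function $\phi_J(h)=f_J(x+h)-f_J(x)-\langle\nabla f_J(x),h\rangle$ is convex and vanishes at $0$. Hence $\phi_J(h)\le\frac1a\sum_{i\in J\cap I}\phi_J(ah_{[\{i\}]})$. Sum over $J$ and apply (3).

**Subproblems.** A *subproblem* consists of a starting point $x$, an *active set* $I$, a *modulus* $\mu\ge1$, and a proper, closed, separable, $\mu$-strongly convex function $\Psi$. For $i\notin I$, the component $\Psi_i$ is the indicator function of $\{x^{(i)}\}$.

Let $x_\Psi$ minimize $G:=f+\Psi$. A procedure is *halving* if, for every subproblem it accepts, its output $y$ agrees with $x$ outside $I$ and
$$\mathbf E\|y-x_\Psi\|^2\le\tfrac14\|x-x_\Psi\|^2.$$

**Proximal steps.** Define
$$G_a(x):=\min_z\Big\{G(z)+\frac a2\|z-x\|^2\Big\},\qquad T_a(x):=\arg\min_z\Big\{\langle\nabla f(x),z\rangle+\frac a2\|z-x\|^2+\Psi(z)\Big\},$$
and put $T:=T_n$. For admissible $a$,
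$$\|T_a(x)-x_\Psi\|\le\frac a{a+\mu}\|x-x_\Psi\|,\qquad G(T_a(x))\le G_a(x).\tag{5}$$
Indeed, by (4) and convexity, the gradient step on the active blocks is nonexpansive. The proximal map is $\frac a{a+\mu}$-Lipschitz, and $x_\Psi$ is a fixed point of $T_a$. This proves the first inequality. The second follows from (4) and $D\ge0$, and does not need strong convexity.

## 3 Distributed block coordinate descent method

**Iterations.** The computers hold a point $X$, each storing its own blocks. In one iteration, each computer performs at most $\tau$ *block operations* in sequence.

An operation on an owned block $i$ may evaluate $\nabla_if$, evaluate a proximal map of $\Omega_i$, do $O(1)$ vector operations in $\mathbf R^{N_i}$, and overwrite $X^{(i)}$. Gradients are evaluated with the computer's own blocks up to date and all other blocks as they were at the start of the iteration. When the iteration ends, each computer publishes its changes and $O(1)$ scalars. We do not count the drawing of random indices.

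**Parameters.** Fix an integer $t\ge\log_2n$, chosen in Section 5, and let
$$\Gamma:=\min\{2400\,t^2n/\tau,\ 6\omega+t\kappa\},\qquad b:=2^{14}t^2,\qquad q_\ell:=\max\{1/\kappa,\ 2^{1-2^\ell}b^{-2\ell}\}.$$
Then $q_0=1$. Let $\ell^*$ be the first index with $q_\ell=1/\kappa$. For $\ell<\ell^*$, put
$$r_\ell:=q_{\ell+1}/q_\ell,\qquad\lambda_\ell:=\min\{400/r_\ell,\ q_\ell\Gamma\},$$
and put $\lambda_{\ell^*}:=q_{\ell^*}\Gamma$. At level $\ell$ of the recursion, a fraction $q_\ell$ of the blocks is active on average.

> **Algorithm 1.** The input is $x_0$ and a strong convexity parameter $\mu_F\in(0,1]$ of $F$.
>
> Starting from $x=x_0$, repeat $t$ times: $x\leftarrow\text{Accelerate}(\Omega,x,\mu_F,1)$, using $\text{Solve}_0$. Return $T(x)$, formed with $\Psi=\Omega$.
>
> **Solve$_\ell$**, on a subproblem $(\Psi,x)$ of modulus $\mu$:
> 1. If $\mu\ge q_\ell\Gamma$, return $\text{Base}_\ell(\Psi,x)$.
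> 2. Otherwise, if $\mu\ge\lambda_\ell$, return $\text{Sample}(\Psi,x,r_\ell)$ with the recursive rule.
> 3. Otherwise return $\text{Accelerate}(\Psi,x,\mu,\lambda_\ell)$, using $\text{Solve}_\ell$.

We speak of calls of *type* 1, 2 and 3. A call of type 2 has $\ell<\ell^*$ and $r_\ell\mu\ge400$. A function $\Psi+\frac\lambda2\|\cdot-y\|^2$ is always passed to Solve with modulus $\lambda$. The calls made directly by a call of type 3 therefore have type 1 or 2.

**Accelerate$(\Psi,x,\mu,\lambda)$.** Set $z=x$. For $j=1,\dots,k:=\lceil51\sqrt{\lambda/\mu}\rceil$, do the following, and then return $x$.

1. Set $y=((j-1)x+2z)/(j+1)$, and draw an integer $m\ge1$ with probability $2^{-m}$.
2. Set $p_0=y$. For $l=1,\dots,m$, obtain $p_l$ by applying Solve to $\Psi+\frac\lambda2\|\cdot-y\|^2$ from $p_{l-1}$.
3. Set $g=\lambda2^m(p_{m-1}-p_m)$, $\ x\leftarrow y-\frac g{9\lambda}$ and $z\leftarrow z-\frac{jg}{162\lambda}$.

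**Polish$(\Psi,x,\lambda)$.** While $\lambda<n$, replace $x$ by the output of Solve on $\Psi+\frac\lambda2\|\cdot-x\|^2$ from $x$, and double $\lambda$. Return $T(x)$, formed with $\Psi$.

**Sample$(\Psi,x,r)$**, for $0<r\le1$ and $r\mu\ge400$. Set $w_0=x$. For $j=0,\dots,t-1$:

1. Draw an $r$-sample $S_j$ of $I$.
2. Form the subproblem with starting point $w_j$, active set $S_j$, modulus $2^jr\mu$, and components
$$\Phi^j_i(v)=\frac1{2^jr}\Psi_i\big(x^{(i)}+2^jr(v-w_j^{(i)})\big),\qquad i\in S_j.$$
3. Find $y_j$ such that, conditionally on this subproblem and the past,
$$\mathbf E\,(f+\Phi^j)(y_j)-\min(f+\Phi^j)\le\frac{r\mu}{400}\|w_j-x_{\Phi^j}\|^2.\tag{6}$$
4. Set $w_{j+1}=(w_j+y_j)/2$.

Let $\pi_j(z):=x+2^j(z-w_j)$ and $\Psi^j:=2^{-j}\Psi\circ\pi_j$. Return $\pi_t(T(w_t))$, with $T$ formed with $\Psi^t$.

Step 3 is carried out by one of two rules.

- *Recursive rule.* Apply $\text{Solve}_{\ell+1}$ to $\Phi^j$ a total of $j+4$ times in succession, starting from $w_j$. Then apply Polish with $\lambda=2^jr\mu$, again using $\text{Solve}_{\ell+1}$.
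- *Serial rule.* Start from $z=T(w_j)$, formed with $\Phi^j$, and make $\lceil2|S_j|\ln n\rceil$ steps. Each step picks $i\in S_j$ uniformly and replaces $z^{(i)}$ by the minimizer of $\langle\nabla_if(z),v\rangle+\frac12\|v-z^{(i)}\|^2+\Phi^j_i(v)$.

**Base$_\ell(\Psi,x)$.** If $\mu\ge n$ or $\Gamma=6\omega+t\kappa$, return $T_\mu(x)$. Otherwise the call is *local*. Put $r=400/(q_\ell\Gamma)$ and proceed as follows.

1. Compute $h=\|x-T(x)\|/(4\sqrt N)$. If $h=0$, return $x$.
2. Draw $t^2$ independent $r$-samples of $[n]$. If their union has more than $s$ elements, replace them all by $\emptyset$. Otherwise relabel them by a uniformly random injection of the union into $P^{(1)}$, the set of blocks of computer 1. Intersect each set with $I$.
3. Starting from $x$, run Sample $t$ times in succession, using these sets and the serial rule. Call the result $y$.
4. Return $Q(y)$, where $Q$ replaces each active scalar coordinate $v$ by $h\lfloor v/h+\vartheta\rfloor$. The offsets $\vartheta$ are independent and uniform on $[0,1)$.

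All serial steps take place on computer 1, which makes $\tau$ of them per iteration.

**Assumption 3 (Random partition).** The partition $P^{(1)},\dots,P^{(C)}$ of $[n]$ into sets of size $s$ is drawn once, uniformly at random, independently of the problem and of $x_0$.

## 4 Expected overapproximation without separability

The degree of separability enters (2) because $f$ is compared with its linearization. We compare $f$ instead with its own value at the mean of the random point.

**Lemma 1.** Let $h$ be supported on $I$, and let $S$ be an $r$-sample of $I$. Then
$$\mathbf E\,D\big(x+\tfrac1rh_{[S]},\ x+h\big)\le\frac{\|h\|^2}{2r}.$$

*Proof.* The difference $\frac1rh_{[S]}-h$ is a sum of independent mean-zero vectors, one in each block. The $i$-th has second moment $\frac{1-r}r\|h^{(i)}\|^2$. Add them to $x+h$ one at a time and apply (3) at each step. Every linear term has mean zero, by independence. ∎

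The next lemma says that a point $y$ with small $D(y,x_\Psi)$ can be used to double the modulus. The point need not be close to $x_\Psi$ or lie in the domain of $\Psi$.

**Lemma 2.** Let $\Psi$ be $\lambda$-strongly convex, let $y\in\mathbf R^N$, and let $\Psi'(z)=\frac12\Psi(2z-y)$. Then $\bar z:=2x_{\Psi'}-y$ satisfies
$$\lambda\|\bar z-x_\Psi\|^2\le D(y,x_\Psi).$$

*Proof.* Let $u=\nabla f(x_\Psi)$, so that $-u\in\partial\Psi(x_\Psi)$. The point $\bar z$ minimizes $2f(\frac{y+z}2)+\Psi(z)$. Up to a constant, this function equals
$$H(z)=2D\big(\tfrac{y+z}2,x_\Psi\big)+\Psi(z)-\Psi(x_\Psi)+\langle u,z-x_\Psi\rangle.$$
The function $H$ is $\lambda$-strongly convex, and $H(z)\ge\frac\lambda2\|z-x_\Psi\|^2$. Hence
$$\lambda\|\bar z-x_\Psi\|^2\le H(\bar z)+\tfrac\lambda2\|\bar z-x_\Psi\|^2\le H(x_\Psi)\le D(y,x_\Psi),$$
where the last step uses the convexity of $D(\cdot,x_\Psi)$. ∎

The following theorem takes the place of the ESO in our analysis.

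**Theorem 1 (Reduction to random subsets).** Let $r\mu\ge400$. If each $S_j$ is an $r$-sample of $I$ independent of the past, and (6) holds, then Sample is halving.

*Proof.* Fix a stage $j$ and condition on the earlier stages. Write
$$z^*=x_{\Psi^j},\qquad u=\nabla f(z^*),\qquad d=\|w_j-z^*\|,\qquad\hat y=w_j+\tfrac1r(z^*-w_j)_{[S_j]}.$$
The vector $z^*-w_j$ is supported on $I$. By Lemma 1 and a direct computation,
$$\mathbf E\,D(\hat y,z^*)\le\frac{d^2}{2r},\qquad\mathbf E\|\hat y-w_j\|^2=\frac{d^2}r.\tag{7}$$

For $i\in S_j$ we have $\Phi^j_i(v)=\frac1r\Psi^j_i(w_j^{(i)}+r(v-w_j^{(i)}))$. Therefore
$$-u^{(i)}\in\partial\Psi_i^j(z^{*(i)})=\partial\Phi_i^j(\hat y^{(i)}).$$
The function
$$H(z):=D(z,z^*)+\Phi^j(z)-\Phi^j(\hat y)+\langle u,z-\hat y\rangle$$
differs from $f+\Phi^j$ by a constant. Since $\Phi^j$ has modulus at least 2,
$$H(z)\ge D(z,z^*)+\|z-\hat y\|^2,\qquad\min H\le H(\hat y)=D(\hat y,z^*).$$
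In particular, $\|x_{\Phi^j}-\hat y\|^2\le D(\hat y,z^*)$. With (7), this gives $\mathbf E\|w_j-x_{\Phi^j}\|^2\le3d^2/r$. Now (6) and $1/r\le\mu/400$ yield
$$\mathbf E\,D(y_j,z^*)\le\mathbf E\,H(y_j)\le\frac{d^2}{2r}+\frac{3\mu d^2}{400}\le\frac{\mu d^2}{100}.\tag{8}$$

Put $v_j:=\pi_j(x_{\Psi^j})$. Then $v_0=x_\Psi$ and $\|v_j-x\|=2^jd$. From $\pi_{j+1}(z)=\pi_j(2z-y_j)$ we get $\Psi^{j+1}(z)=\frac12\Psi^j(2z-y_j)$. Lemma 2, with $\lambda=2^j\mu$, and (8) give
$$\mathbf E\|v_{j+1}-v_j\|^2\le\delta_j^2\|v_j-x\|^2,\qquad\delta_j:=2^{-j/2}/10.\tag{9}$$
Let $v_{t+1}$ be the output. The modulus of $\Psi^t$ is $2^t\mu\ge400n$. By (5), inequality (9) therefore also holds for $j=t$, with $\delta_t:=1/400$.

Finally, remove the conditioning. Let $e_j=(\mathbf E\|v_j-v_0\|^2)^{1/2}$ and $d_0=\|x-x_\Psi\|$. Minkowski's inequality gives $e_{j+1}\le e_j+\delta_j(d_0+e_j)$. Since $e_0=0$ and $\sum_j\delta_j<0.35$,
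$$e_{t+1}\le(\exp(0.35)-1)\,d_0\le d_0/2.\qquad∎$$

## 5 Iteration complexity

We first analyze the remaining procedures and count the iterations they use.

**Lemma 3.** Suppose that the calls to Solve are halving, that $G=f+\Psi$ is $\mu$-strongly convex, and that $0<\mu\le\lambda$. Then the output $x'$ of Accelerate satisfies $\mathbf E\|x'-x_\Psi\|^2\le\frac14\|x-x_\Psi\|^2$. The expected number of calls is at most $104\sqrt{\lambda/\mu}$.

*Proof.* The envelope $G_\lambda$ is convex and $\lambda$-smooth, with minimizer $x_\Psi$ and minimum $G^*=\min G$. Moreover, $\nabla G_\lambda(y)=\lambda(y-p)$, where $p$ is the proximal point of $y$.

The halving property gives $\mathbf E\|p_l-p\|^2\le4^{-l}\|y-p\|^2$. Hence $\mathbf E\|p_{l-1}-p_l\|^2\le9\cdot4^{-l}\|y-p\|^2$. Averaging over $m$, we obtain
$$\mathbf Eg=\nabla G_\lambda(y),\qquad\mathbf E\|g\|^2\le9\|\nabla G_\lambda(y)\|^2.$$

Let $x_j,z_j$ be the points after step $j$. Put $a_j=\frac j{162\lambda}$ and $A_j=\frac{j(j+1)}{324\lambda}$. Then $A_j=A_{j-1}+a_j$ and $A_jy=A_{j-1}x_{j-1}+a_jz_{j-1}$. With $\gamma=\nabla G_\lambda(y)$, and conditionally on the past,
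$$\begin{aligned}
\mathbf E\,G_\lambda(x_j)&\le G_\lambda(y)-\|\gamma\|^2/(18\lambda),\\
\tfrac12\mathbf E\|z_j-x_\Psi\|^2&\le\tfrac12\|z_{j-1}-x_\Psi\|^2-a_j\langle\gamma,z_{j-1}-x_\Psi\rangle+\tfrac92a_j^2\|\gamma\|^2,\\
A_jG_\lambda(y)&\le A_{j-1}G_\lambda(x_{j-1})+a_jG^*+a_j\langle\gamma,z_{j-1}-x_\Psi\rangle.
\end{aligned}$$
The first line uses smoothness and the third uses convexity. Since $81\lambda a_j^2\le A_j$, the expectation of $A_j(G_\lambda(x_j)-G^*)+\frac12\|z_j-x_\Psi\|^2$ does not increase. Thus
$$\mathbf E\,G_\lambda(x_k)-G^*\le162\lambda\|x-x_\Psi\|^2/k^2.$$
Strong convexity and $\mu\le\lambda$ give $G_\lambda(z)-G^*\ge\frac\mu4\|z-x_\Psi\|^2$. As $k^2\ge2592\lambda/\mu$, the first claim follows. The second follows from $\mathbf Em=2$ and $k\le52\sqrt{\lambda/\mu}$. ∎

**Lemma 4.** The serial rule satisfies (6). So does the recursive rule, if $\text{Solve}_{\ell+1}$ is halving.

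*Proof.* Let $G=f+\Phi^j$ and $d=\|w_j-x_{\Phi^j}\|$. The case $S_j=\emptyset$ is trivial.

Under the serial rule, the initial gap is at most $nd^2/2$, by (5). As in [27], (3) and convexity show that a step from $z$ decreases $G$ by at least $(G(z)-G_1(z))/|S_j|$ in expectation. Test $G_1(z)$ at the midpoint of $z$ and $x_{\Phi^j}$. Since $G$ is 1-strongly convex, this gives $G_1(z)\le\frac12(G(z)+G^*)$. The expected gap therefore contracts by $1-1/(2|S_j|)$ per step and ends at no more than $d^2/2$.

For the recursive rule, consider a step $x\mapsto x'$ of Polish, with proximal point $p$. Then
$$\mathbf E\,G_{2\lambda}(x')\le G(p)+\lambda\mathbf E\|x'-p\|^2\le G(p)+\tfrac\lambda4\|x-p\|^2\le G_\lambda(x).$$
At termination $\lambda\ge n$, so $G(T(x))\le G_n(x)\le G_\lambda(x)$. The expected value of $G$ at the output of Polish is thus at most $G_\lambda(x)\le G^*+\frac\lambda2\|x-x_{\Phi^j}\|^2$, where $x$ and $\lambda$ are its inputs. After the $j+4$ preliminary calls, the expected gap is at most
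$$\tfrac12\,2^jr\mu\,4^{-j-4}d^2\le r\mu d^2/400.\qquad∎$$

The next lemma is what allows a single partition to serve for the whole run. With high probability, a local call returns a point that does not depend on the partition.

**Lemma 5.** Fix the input of a local call, with $h>0$, and let $P^{(1)}$ be uniformly random. Then
$$\|Q(x_\Psi)-x_\Psi\|\le\tfrac12\|x-x_\Psi\|,\qquad\mathbf{Prob}\big(Q(y)\ne Q(x_\Psi)\big)\le9N^22^{-t}.$$
If instead $h=0$, then $x=x_\Psi$.

*Proof.* Let $d=\|x-x_\Psi\|$. By (5),
$$d/(n+1)\le\|x-T(x)\|\le2d.$$
This settles the case $h=0$. It also gives the first claim, since $Q$ moves a point by at most $h\sqrt N\le d/2$.

We use the Chernoff bound [28, Theorem 4.4]: if $Y$ is a sum of independent Bernoulli variables and $a\ge6\,\mathbf EY$, then
$$\mathbf{Prob}(Y\ge a)\le2^{-a}.\tag{10}$$
In a local call, $\Gamma=2400t^2n/\tau$ and $q_\ell\ge\tau/s$. Hence $t^2nr\le s/6$, and in particular $r\le1$. Also $r\mu\ge400$. Furthermore, $n>\mu\ge q_\ell\Gamma\ge2400t^2n/s$, so $s\ge t$. By (10), the union in Step 2 is too large with probability at most $2^{-t}$.

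Suppose the union is not too large. Because $P^{(1)}$ is uniform, the injection is uniform among all injections of the union into $[n]$. It can therefore be realized as the restriction of a uniform permutation of $[n]$ that is independent of the samples. The permuted samples are again independent $r$-samples.

Outside an event of probability $2^{-t}$, the point $y$ thus equals the result $y'$ of a run with independent $r$-samples of $I$. Theorem 1 and Lemma 4 give $\mathbf E\|y'-x_\Psi\|\le2^{-t}d$. Two scalars $v,v'$ are rounded differently with probability at most $|v-v'|/h$. Consequently,
$$\mathbf{Prob}\big(Q(y)\ne Q(x_\Psi)\big)\le2^{-t}+\sqrt N\,2^{-t}d/h\le\big(1+4N(n+1)\big)2^{-t}\le9N^22^{-t}.\qquad∎$$

The tree of calls, with their levels and moduli, depends only on the integers $m$ drawn in Accelerate. Given this tree, the active set of a call at level $\ell$ is a $q_\ell$-sample of $[n]$, independent of the partition. We use this fact in Lemma 6 and again in Theorem 3.

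**Lemma 6.** A call to $\text{Solve}_0$ with $I=[n]$ and modulus 1 takes $O(t^{18}(\kappa+\sqrt{\bar\omega}))$ iterations in expectation. The same bound holds for its expected number of calls to Base.

*Proof.* *Cost of a call.* A *sweep* applies one block operation to each active block. Given the tree, the loads $Y_c=|I\cap P^{(c)}|$ satisfy
$$\mathbf E\max_cY_c\le\log_2\sum_c\mathbf E\,2^{Y_c}\le\log_2C+2q_\ell s.$$
Since $q_\ell\kappa\ge1$, a sweep takes $O(tq_\ell\kappa)$ iterations in expectation.

Throughout a call, $X$ agrees with the starting point outside the active set. Sample maintains this for its own calls by writing $w_j$ into $X$ at the start of stage $j$. Forming a subproblem, combining points, or computing $T_a$ takes $O(1)$ sweeps.

A local call uses $O(t^2)$ sweeps and $t^2$ serial runs. Each of its sets has expected size at most $q_\ell nr\le\tau$, so a serial run takes $O(t)$ iterations in expectation.

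Charge the work of Accelerate, and of preparing calls, to the calls that are made. Each call of type 1 or 2 at level $\ell$ is then charged $O(t^3q_\ell\kappa)$ iterations in expectation. If $\nu_\ell$ is the expected number of these calls, the total is
$$O\Big(t^3\kappa\sum_{\ell\le\ell^*}q_\ell\nu_\ell\Big).\tag{11}$$
This expression also bounds $\sum_\ell\nu_\ell$. The definition of $q_\ell$ gives $2^{\ell^*}\le2+2\log_2\kappa\le4t$.

*Levels $\ell<\ell^*$.* Say that a call *enters* level $\ell$ if it is made from level $\ell-1$; the root enters level 0. Let $n_\ell$ be the expected number of entering calls.

Lemma 3 and $\lambda_\ell\le400/r_\ell$ give $\nu_\ell\le2080\,n_\ell/\sqrt{r_\ell}$. A call of type 2 makes at most $\sum_{j<t}(j+4+t)\le5t^2$ calls. Hence $n_{\ell+1}\le bn_\ell/\sqrt{r_\ell}$, and so $n_\ell\le b^\ell/\sqrt{q_\ell}$. By the definition of $q_\ell$,
$$q_\ell\nu_\ell\le2080\,b^\ell q_\ell/\sqrt{q_{\ell+1}}\le2080\sqrt2\,b.$$
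These levels contribute $O(t^6\kappa)$ to (11).

*The last level.* Give a call of modulus $\mu$ at level $\ell$ the *weight* $\sqrt{q_\ell\Gamma/\mu}$. Let $W_\ell$ be the expected total weight of the calls entering level $\ell$, so that $W_0=\sqrt\Gamma$.

By Lemma 3, the calls of types 1 and 2 at level $\ell$ have expected total weight at most $104W_\ell$. A call of type 2 and weight $w$ makes calls of total weight at most
$$w\sum_{j\ge0}2^{-j/2}\Big(j+4+\sum_{l\ge0}2^{-l/2}\Big)\le34w.$$
Therefore $W_\ell\le2^{12\ell}\sqrt\Gamma=O(t^{12}\sqrt\Gamma)$ for all $\ell\le\ell^*$.

At level $\ell^*$, the calls made by Accelerate have weight 1, so $\nu_{\ell^*}\le n_{\ell^*}+104W_{\ell^*}$. Calls of type 2 have weight greater than 1, so $n_{\ell^*}\le520t^2W_{\ell^*-1}$ if $\ell^*\ge1$. Otherwise $n_{\ell^*}=1$.

The last level thus contributes $O(t^{17}\sqrt\Gamma)$ to (11). Finally, $\sqrt\Gamma=O(t(\kappa+\sqrt{\bar\omega}))$. ∎

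### 5.1 Convex functions

In both theorems below, probabilities and expectations include the choice of the partition, and the implied constants are absolute.

**Theorem 2.** Let Assumptions 1–3 hold. Let $R\ge\|x_0-x^*\|$, $0<\epsilon\le R^2$ and $0<\rho<1$. Apply Algorithm 1 to $F+\frac\mu2\|\cdot-x_0\|^2$, where $\mu=\epsilon/R^2$, with $t$ chosen as in Theorem 3 for accuracy $\epsilon/2$. Then the output $y$ satisfies $\mathbf{Prob}(F(y)-F^*\le\epsilon)\ge1-\rho$, and the expected number of iterations is
$$O\left(\Big(\frac s\tau+\sqrt{\min\Big\{\omega,\frac n\tau\Big\}}\Big)\frac R{\sqrt\epsilon}\,\log^{19}\frac{2N|\mathcal J|R^2}{\epsilon\rho}\right).$$

*Proof.* Absorb the quadratic into $\Omega$. Comparison with $x^*$ shows that the regularized problem has minimum at most $F^*+\epsilon/2$, and that its minimizer lies within distance $R$ of $x_0$. Apply Theorem 3. ∎

The version of the bound with $n/\tau$ in place of the minimum needs no decomposition of $f$, and holds with $|\mathcal J|=1$.

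### 5.2 Strongly-convex functions

**Theorem 3.** Let Assumptions 1–3 hold, and let $F$ be $\mu$-strongly convex with $0<\mu\le1$. Let $R\ge\|x_0-x^*\|$, $\epsilon>0$ and $0<\rho<1$. Set
$$t=\Big\lceil c_0\log\frac{2N|\mathcal J|(1+R^2/\epsilon)}{\mu\rho}\Big\rceil,$$
where $c_0$ is a sufficiently large absolute constant. Then the output $y$ of Algorithm 1 with $\mu_F=\mu$ satisfies $\mathbf{Prob}(F(y)-F^*\le\epsilon)\ge1-\rho$, and the expected number of iterations is
$$O\left(\Big(\frac s\tau+\sqrt{\min\Big\{\omega,\frac n\tau\Big\}}\Big)\frac{t^{19}}{\sqrt\mu}\right).$$

*Proof.* Algorithm 1 makes at most $104t/\sqrt\mu$ direct calls to $\text{Solve}_0$ in expectation. Lemma 6 gives the iteration bound. It also shows that the expected number of calls to Base is $B=O(t^{19}n/\sqrt\mu)$.

Define an *ideal run* with the same integers $m$, the same samples in calls of type 2, and the same rounding offsets. It differs from the real run in two ways.

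- A local call with $h>0$ returns $Q(x_\Psi)$.
- A non-local call to Base returns $x_\Psi$ if its modulus is not admissible for its active set.

The ideal run is independent of the partition.

In the ideal run, Base is halving on every input, by (5) and Lemma 5. We now argue by downward induction on $\ell$. Calls of type 2 are halving by Theorem 1 and Lemma 4, and calls of type 3 are then halving by Lemma 3. By Lemma 3 and (5), the ideal output has expected gap at most
$$\tfrac n2\,4^{-t}R^2\le\epsilon\rho/2.$$
By Markov's inequality, this gap exceeds $\epsilon$ with probability at most $\rho/2$.

If the two runs differ, there is a first call to Base at which they do, and that call receives its ideal input. It therefore suffices to bound, for each call of the ideal run, the probability that the real procedure gives a different output on the ideal input.

For a local call, condition on the ideal run up to that call. The partition is still uniform, and the other random choices of the call are fresh. Lemma 5 bounds the probability by $9N^22^{-t}$.

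For a non-local call, a modulus of at least $n$ is always admissible. In the remaining case, the modulus is at least
$$q_\ell\Gamma=6q_\ell\omega+tq_\ell\kappa\ge\max\{6q_\ell\omega,\,t\}.$$
Condition on the tree of calls and apply (10) to each $|J\cap I|$. The modulus is inadmissible with probability at most $|\mathcal J|2^{-t}$.

The runs thus differ with probability at most $B(9N^2+|\mathcal J|)2^{-t}$. This is at most $\rho/2$ when $c_0$ is large enough. ∎

### 5.3 Parallelization speed-up does not require sparsity

Serial accelerated coordinate descent uses $O(nR/\sqrt\epsilon)$ block operations, so linear speed-up corresponds to $\kappa R/\sqrt\epsilon$ iterations. The ESO gives this only when $C\tau\lesssim n/\omega$. For dense problems, that allows only a bounded number of updates per iteration.

Theorem 2 gives linear speed-up, up to logarithms, for every $f$ as long as $\tau\le s/C$. The table lists the coefficient of $R/\sqrt\epsilon$ for $\omega=n$, omitting constants and logarithms.

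| Operations per computer and iteration | ESO with acceleration | Theorem 2 |
|---|---|---|
| any $\tau$ | $\sqrt{\kappa n}$ | $\kappa+\sqrt{\kappa C}$ |
| $\tau=s/C$ | $\sqrt{Cn}$ | $C$ |
| $\tau=s$ | $\sqrt n$ | $\sqrt C$ |

### 5.4 The cost of distribution

Let $\Omega=0$ and $x_0=0$. Consider randomized methods that use the iterations of Section 3. They may know the numerical parameters of the problem, but otherwise learn about $f$ only through block gradients. We allow messages of any size.

Such a method is *zero-respecting* if, in $X$ and in the output, an entry of block $i$ is nonzero only after that entry of $\nabla_if$ has been nonzero in some evaluation. The methods of [1, 4, 5] are zero-respecting. So is ours, because its linear combinations, quadratic proximal steps and rounding all preserve zero entries.

**Theorem 4.** Let $1\le\omega\le n$ and $0<\epsilon\le R^2/25$. Consider a zero-respecting method whose partition is chosen independently of $f$. Suppose that it returns an $\epsilon$-solution with probability at least $1/2$ for every $f$ that satisfies Assumption 1, with blocks of any dimension, and has a minimizer of norm at most $R$. Then on some such quadratic $f$, its expected number of iterations is at least
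$$c\,\Big(\frac s\tau+\frac{\sqrt{\min\{\omega,n/\tau\}}}{\log(2C)}\Big)\frac R{\sqrt\epsilon},$$
where $c>0$ is an absolute constant.

*Proof.* Let every block be $\mathbf R^M$, and define
$$\psi(z)=\tfrac18\Big((a-z_1)^2+\sum_{j<M}(z_j-z_{j+1})^2\Big),\qquad z\in\mathbf R^M.$$
This function is 1-smooth and vanishes at $(a,\dots,a)$. By the Cauchy–Schwarz inequality, $\psi(z)\ge a^2/(8M)$ whenever $z_M=0$. It is enough to prove each term of the bound separately.

*First term.* Take $M=\lfloor R/(5\sqrt\epsilon)\rfloor$, $a^2=R^2/(nM)$ and $f(x)=\sum_i\psi(x^{(i)})$. The minimizer has norm $R$. The last entry of block $i$ stays zero until $\nabla_if$ has been evaluated $M$ times.

Fewer than $\kappa M/2$ iterations contain fewer than $nM/2$ evaluations. At least half of the blocks then have last entry zero, so $f\ge R^2/(16M^2)>\epsilon$. The expected number of iterations is therefore at least $\kappa M/4$.

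*Second term.* If $\bar\omega<2$, the first term suffices. Otherwise put
$$g=\lfloor\bar\omega/2\rfloor,\qquad M=\lfloor R\sqrt{g/\epsilon}/3\rfloor,\qquad a^2=gR^2/M.$$
Let $B_1,B_2,\dots$ be independent uniform $g$-subsets of $[n]$, and set
$$f(x)=\psi(z(x)),\qquad z_j(x)=\sum_{i\in B_j}x_j^{(i)}.$$
Each summand depends on at most $2g\le\omega$ blocks. On a single block, $z$ is a coordinate projection, so $L_i=1$ is valid. Setting $x^{(i)}_j=a/g$ for $i\in B_j$, and zero otherwise, gives a minimizer of norm $R$. If $z_M(x)=0$, then $f(x)\ge gR^2/(8M^2)>\epsilon$.

Fix the random choices of the method, including its partition. Give each computer a counter $p$, initially 0, which increases by one whenever that computer evaluates $\nabla_if$ with $i\in B_{p+1}$. At the end of each iteration, set all counters to their maximum plus one.

We claim that every point seen by a computer with counter $p$ has $x_j^{(i)}=0$ for all $i$ and all $j>p$. At such a point, the entries of $\nabla_if$ beyond $p+1$ vanish, and entry $p+1$ vanishes unless $i\in B_{p+1}$. The claim follows by induction. Moreover, $\nabla_if$ is determined there by $B_1,\dots,B_p$ and by whether $i\in B_{p+1}$.

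It follows that if the common counter equals $p$ at the start of an iteration, the history is determined by $B_1,\dots,B_p$. The later sets are still independent and uniform.

Suppose that a computer's counter has reached $p'$ in this iteration. As long as its queries miss $B_{p'+1}$, they are determined by $B_1,\dots,B_{p'}$, and there are at most $\tau$ of them. It therefore advances again with probability at most $\tau g/n\le1/2$. Hence it advances $l$ or more times with probability at most $2^{-l}$. The expected increase of the common counter is at most
$$1+\sum_{l\ge1}\min\{1,C2^{-l}\}\le\log_2C+3.$$

Suppose the expected number of iterations is at most $k$ on every instance. With probability at least $1/4$, the method succeeds within $4k$ iterations, and success requires the counter to reach $M$. Markov's inequality gives $\frac14\le4k(\log_2C+3)/M$, which proves the second term. ∎

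The same function shows that neither change to the protocol of [1] can be dropped.

- Suppose that $C\ge2$ and the partition is fixed before $f$ is chosen. Take $g=\min\{\lfloor\omega/2\rfloor,s\}$ and place the sets $B_j$ alternately in $P^{(1)}$ and $P^{(2)}$. The counter grows by at most two per iteration, so order $\sqrt{\min\{\omega,s\}}\,R/\sqrt\epsilon$ iterations are necessary.
- Suppose that all gradients of an iteration are evaluated at the published point. Take $g=\lfloor\omega/2\rfloor$. At most one new index $j$ becomes available per iteration, so order $\sqrt\omega\,R/\sqrt\epsilon$ iterations are necessary.

## 6 Per-iteration complexity

In the applications of [1], $f$ is a function of a residual $Ax$, plus a linear term. Each computer keeps a copy of the residual. When it changes block $i$ by $\delta$, it adds $A_i\delta$ to that copy at once, where $A_i$ denotes the columns of block $i$. At the end of the iteration it sends the sum of at most $\tau$ such vectors. This is the same *reduce all* operation as in [1].

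On an active block, every function $\Psi_i$ in the recursion has the form $\alpha\,\Omega_i(\gamma\,\cdot+v)$ plus an isotropic quadratic, with $\alpha,\gamma>0$. Its proximal map therefore reduces to one proximal map of $\Omega_i$. Each computer stores $O(1)$ vectors per owned block and level, and there are $O(\log\log(4\kappa))$ levels.

## 7 Conclusions

With a random partition and immediate use of local updates, the degree of separability stops affecting the iteration complexity once it exceeds $n/\tau$. Up to logarithms, the complexity among zero-respecting methods is $(s/\tau+\sqrt{\min\{\omega,n/\tau\}})R/\sqrt\epsilon$. We do not know whether a single-loop method with small constants attains this bound, or whether the lower bound extends to all randomized methods.

## Notation Glossary

| Symbol | Meaning |
|---|---|
| $N$, $n$ | dimension and number of blocks |
| $C$, $s$, $\tau$ | computers, blocks per computer, and operations per computer and iteration |
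| $\kappa$ | $s/\tau$ |
| $\omega$, $\bar\omega$ | degree of separability, and $\min\{\omega,n/\tau\}$ |
| $D$ | Bregman divergence of $f$ |
| $\Psi$, $I$, $x_\Psi$ | separable part, active set and solution of a subproblem |
| $G_a$, $T_a$ | Moreau envelope and proximal gradient step |
| $q_\ell$ | expected fraction of active blocks at level $\ell$ |
| $q_\ell\Gamma$ | modulus from which Base is used at level $\ell$ |
| $t$ | logarithmic parameter of the method |
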